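\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\numberwithin{equation}{section}

\title{A Sharp Error Representation for Symplectic Euler Approximation of Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns time discretization of zero-sum differential games, that is, of Hamilton--Jacobi equations whose Hamiltonian need not be convex or concave. The Symplectic Euler value function is defined by freezing the state in the Hamiltonian on each time step and solving the frozen problem exactly. We represent its error by an a posteriori error density, averaged over randomly branching discrete paths, plus a remainder. If the Hamiltonian is bounded in $C^s$, $1<s\le3$, and the terminal cost is bounded and Lipschitz, then the remainder is $\Oh(\Delta t_{\max}^{(1+s)/2})$, uniformly in space and on every mesh. Nothing is assumed about smoothness of the value function or convergence of the dual variable. Two-dimensional examples show that the exponent is optimal for every such $s$; for $s=2$ it is $3/2$. For $s=3$, a corrected scheme converges with second order in the maximum norm, and so does Strang splitting of a smooth source term. For a piecewise linear Hamiltonian, Strang splitting can be of first order only.
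\end{abstract}

\section{Introduction}
The subject of this paper is an asymptotic a posteriori error estimate for differential games. Its leading term is determined by discrete solutions alone, and its remainder is of higher order even where the value function has kinks. We determine the exact order of that remainder.

In the game, one player minimizes and the other maximizes the functional
\begin{equation*}
\int_0^T \ell(X(t),\alpha(t),\beta(t))\,\ud t+g(X(T)),
\end{equation*}
where $X'=f(X,\alpha,\beta)$, $X(0)=x_0\in\rset^d$, and the controls $\alpha$ and $\beta$ take values in compact sets. The upper value is $u(x_0,0)$, where $u$ is the viscosity solution of the Isaacs equation
\begin{equation}\label{eq:HJ}
\begin{aligned}
u_t+H(x,u_x)&=0, && x\in\rset^d,\quad 0\le t<T,\\
u(\cdot,T)&=g,
\end{aligned}
\end{equation}
with Hamiltonian
\begin{equation*}
H(x,\lambda):=\min_\alpha\max_\beta\bigl\{\lambda\cdot f(x,\alpha,\beta)+\ell(x,\alpha,\beta)\bigr\}.
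\end{equation*}
Conversely, every Lipschitz Hamiltonian has this form on bounded sets of $\lambda$, see \cite{ES}. We therefore work directly with \eqref{eq:HJ}.

Take a mesh $0=t_0<\dots<t_N=T$, and write $\Delta t_n:=t_{n+1}-t_n$ and $h:=\Delta t_{\max}=\max_n\Delta t_n$. The Symplectic Euler method for the characteristics of \eqref{eq:HJ} reads
\begin{equation}\label{eq:SE}
\begin{aligned}
X_{n+1}-X_n&=\Delta t_nH_\lambda(X_n,\lambda_{n+1}), & X_0&=x_0,\\
\lambda_n-\lambda_{n+1}&=\Delta t_nH_x(X_n,\lambda_{n+1}), & \lambda_N&=g_x(X_N).
\end{aligned}
\end{equation}
In optimal control, $H$ is concave in $\lambda$, and \eqref{eq:SE} is the optimality system of a discrete value function $\bar u$, see \cite{SS}. For that case, Karlsson, Larsson, Sandberg, Szepessy, and Tempone \cite{KLSST} proved the representation
\begin{equation}\label{eq:old}
\bar u(x_0,0)-u(x_0,0)=\sum_{n=0}^{N-1}\Delta t_n^2\,\rho(X_n,\lambda_{n+1})+\Oh(h^2),
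\qquad \rho:=-\frac{H_\lambda\cdot H_x}{2}.
\end{equation}
They assume that $H$ is $C^2$, that $u$ is $C^3$ near the optimal path, and that $\lambda_n-u_x(X_n,t_n)=\Oh(h)$. They ask whether the $C^2$ assumption can be relaxed. The density $\rho$ is used to drive adaptive solvers, recently in \cite{Ksous}. It is also the first correction in the modified Hamiltonian of backward error analysis \cite{HLW}.

The proof of \eqref{eq:old} expands $u$ along one path, which is not possible in a game. The kinks of $u$ can emit characteristics, so the value need not be the cost of any solution of the Hamiltonian system. Example \ref{ex:branch} shows that \eqref{eq:old} is then false.

In Section \ref{sec:error}, we show that the density $\rho$ still describes the error, provided that the dual variable is allowed to branch as a martingale. For $H$ bounded in $C^s$, $1<s\le3$, and bounded Lipschitz $g$, the remainder is $\Oh(h^{(1+s)/2})$. It is $o(h)$ if $H$ and $\nabla H$ are only bounded and uniformly continuous. The same bounds hold for the difference between $\bar u$ and the viscosity solution of the modified equation (Theorem \ref{thm:main}), and for Strang splitting of a smooth source term (Theorem \ref{thm:split}). The exponent $(1+s)/2$ for the remainder cannot be improved, by Theorem \ref{thm:sharp} and Example \ref{ex:branch}. The schemes are semi-discrete: their subproblems are solved exactly. Remark \ref{rem:explicit} discusses this restriction.

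For nonconvex Hamiltonians, the classical rate for max-min and product formulas is $h^{1/2}$, due to Souganidis \cite{Sou2}. First order is known for splitting of source terms \cite{JKR} and for games with separated dynamics, see e.g.\ \cite{BW}. For splitting of smooth Hamiltonians that do not depend on $x$, it follows from the stability estimate of Lions and Souganidis \cite{LS}. Higher orders have been obtained for optimal control under regularity assumptions, see e.g.\ \cite{FF}. We know of no earlier estimate of order higher than one for general Lipschitz solutions of nonconvex equations.

Our main tool is the nonlinear adjoint method of Evans \cite{Evans}, in probabilistic form. We apply it along a homotopy between the discrete and the continuous problem, chosen so that the first-order terms cancel. The lower bound uses a random walk of the dual variable with steps of size $\sqrt h$. This device is related to the maximal variation of bounded martingales \cite{MZ}, and to the use of conical data to test pathwise Hamilton--Jacobi equations in \cite{LS,LSS}.

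\begin{rem}[Unbounded Hamiltonians]\label{rem:cut}
The results are stated for bounded $H$. Suppose instead that the bounds hold on each set $\{|\lambda|\le R\}$, and that $|H_x|\le C(1+|\lambda|)$. Multiply $H$ by a cutoff function in $\lambda$. The Lipschitz bound \eqref{eq:lip} below does not depend on the cutoff, so $u$ and $\bar u$ are unchanged if the cutoff radius is large. The results then apply with the truncated Hamiltonian. This covers concave Hamiltonians as well, since the truncation need not preserve concavity.
\end{rem}

\section{Error estimation and adaptivity}\label{sec:error}
This section contains the error representation, Theorem \ref{thm:main}, followed by results on adaptivity, splitting, and sharpness. Throughout, $g$ is bounded and Lipschitz.

We use the following standard facts, see \cite{BCD,CL,Sou1}. For a bounded, uniformly continuous Hamiltonian, \eqref{eq:HJ} is well posed and has a comparison principle. Solutions with different data satisfy
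\begin{equation}\label{eq:stab}
\|u-u'\|_\infty\le\|g-g'\|_\infty+\int_0^T\|H-H'\|_\infty\,\ud t .
\end{equation}
This also holds when a viscosity term $\nu\Delta u$ is added. If $H$ is Lipschitz, that term changes the solution by $\Oh(\sqrt\nu)$, with a constant depending only on $T$ and the Lipschitz constants. For Lipschitz $H$, the inviscid equation propagates information with speed at most $\sup|H_\lambda|$. Hamiltonians that are piecewise continuous in $t$ are treated piece by piece. Lipschitz dependence on $u$ only adds a Gronwall factor to \eqref{eq:stab}.

\begin{defn}\label{def:scheme}
The \emph{Symplectic Euler value function} is given by $\bar u(\cdot,t_N)=g$ and $\bar u(y,t_n):=v(y,t_n)$, where, for each fixed $y$, the function $v$ is the viscosity solution of
\begin{equation}\label{eq:frozen}
v_t+H(y,v_x)=0\quad\text{for } t_n\le t<t_{n+1},\qquad v(\cdot,t_{n+1})=\bar u(\cdot,t_{n+1}).
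\end{equation}
The \emph{corrected value function} $\tilde u$ is defined in the same way, with $H-\Delta t_n\rho$ in place of $H$ on step $n$.
\end{defn}

One step of the scheme is the game in which the state in $f$ and $\ell$ is held at its last nodal value. If $H$ is concave in $\lambda$, the Hopf--Lax formula for \eqref{eq:frozen} gives exactly the discrete value function of \cite{KLSST}.

To attach paths to the scheme we add a small viscosity, and we allow a more general Hamiltonian. Let $G(x,y,r,\lambda,t,\sigma)$ be piecewise constant in $t$, where $\sigma\in[0,1]$ is a parameter. For $\nu>0$, put $U_N=g$ and $U_n(y):=v(y,t_n;y)$, where on step $n$ the function $v(x,t;y)$ solves
\begin{equation}\label{eq:visc}
v_t+G(x,y,v,v_x,t,\sigma)+\nu\Delta_xv=0,\qquad v(\cdot,t_{n+1};y)=U_{n+1}.
\end{equation}
Let $B$ be a Brownian motion in $\rset^d$. Starting from $X(0)=x_0$, and writing $X_n:=X(t_n)$, define on step $n$
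\begin{equation}\label{eq:path}
\begin{gathered}
\ud X=G_\lambda\,\ud t+\sqrt{2\nu}\,\ud B,\qquad Q(t):=\exp\int_0^tG_r\,\ud t',\\
Y(t):=v(X(t),t;X_n),\qquad P(t):=v_x(X(t),t;X_n).
\end{gathered}
\end{equation}
Along the path, $G$ and its derivatives are evaluated at $(X,X_n,Y,P,t,\sigma)$. The next theorem adapts the basic estimate of \cite{Evans} to this setting.

\begin{thm}\label{thm:adjoint}
Let $g$ and $G$ be smooth in all variables except $t$, and bounded together with all these derivatives. Assume that
\[
|G_x|+|G_y|\le b(t)(1+|\lambda|),\qquad |G_r|\le b(t),
\]
and let $I:=\int_0^Tb\,\ud t$. Then
\begin{equation}\label{eq:lip}
|v_x|,\ |\nabla U_n|\le L:=(1+\operatorname{Lip}g)\,e^{3I}.
\end{equation}
Inside each step,
\begin{equation}\label{eq:dP}
\ud P=-(G_x+G_rP)\,\ud t+\ud M,\qquad
\ud Y=(P\cdot G_\lambda-G)\,\ud t+\sqrt{2\nu}\,P\cdot\ud B,
\end{equation}
where $M$ is a continuous martingale on $[0,T]$ such that
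\begin{equation}\label{eq:qv}
\sum_{n=0}^{N-1}m_n\le(2+3I)^2L^2,\qquad m_n:=\E|M(t_{n+1})-M(t_n)|^2.
\end{equation}
Finally,
\begin{equation}\label{eq:sens}
\partial_\sigma U_0(x_0)=\E\int_0^TQ\,G_\sigma\,\ud t .
\end{equation}
\end{thm}

The proof is given in Appendix A. Suppose that $G$ does not depend on $x$ or $r$, and put $\lambda_n:=\nabla U_n(X_n)$. With $\E_t$ denoting conditional expectation at time $t$, the proof also shows that $P(t)=\E_t\lambda_{n+1}$ on step $n$, and that
\begin{equation}\label{eq:branch}
\begin{aligned}
X_{n+1}-X_n&=\int_{t_n}^{t_{n+1}}G_\lambda(X_n,P)\,\ud t+\sqrt{2\nu}\,\bigl(B(t_{n+1})-B(t_n)\bigr),\\
\lambda_n-\E_{t_n}\lambda_{n+1}&=\E_{t_n}\int_{t_n}^{t_{n+1}}G_y(X_n,P)\,\ud t,
\qquad \lambda_N=g_x(X_N).
\end{aligned}
\end{equation}
Without randomness this is the scheme \eqref{eq:SE}. As $\nu\to0$, the noise in the first equation vanishes, but $M$ need not vanish. We call \eqref{eq:branch} a \emph{branching Symplectic Euler path}.

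\begin{defn}\label{def:density}
Let a superscript $\nu$ denote mollification at scale $\nu$. Form the paths \eqref{eq:branch} with terminal cost $g^\nu$ and with $G=(H^\nu-\sigma\Delta t_n\rho^\nu)(y,\lambda)$ on step $n$. The \emph{error density} $(\rho_0,\dots,\rho_{N-1})$ is any limit point, as $\nu\to0$, of the vector with components
\begin{equation*}
\int_0^1\E\Bigl[\frac1{\Delta t_n}\int_{t_n}^{t_{n+1}}\rho(X_n,P(t))\,\ud t\Bigr]\ud\sigma .
\end{equation*}
\end{defn}

Only frozen problems on the given mesh enter this definition.

We say that a function is \emph{bounded in $C^s$}, where $s=j+a$ with $j$ an integer and $0<a\le1$, if its derivatives of orders $0,\dots,j$ are bounded and those of order $j$ are uniformly H\"older continuous with exponent $a$.

\begin{thm}\label{thm:main}
Let $g$ be bounded and Lipschitz, and assume one of the following conditions.
\begin{enumerate}
\item $H$ is bounded in $C^s(\rset^d\times\rset^d)$, where $1<s\le3$. In this case let $\omega(r):=r^{(s-1)/2}$.
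\item $H$ and $\nabla H$ are bounded and uniformly continuous. In this case let $\omega$ be a concave modulus of continuity with $\omega(r)\ge\sqrt r$ and $|\nabla H(z+w)-\nabla H(z)|\le\omega(|w|^2)$.
\end{enumerate}
Then, for every mesh and every $x_0\in\rset^d$,
\begin{equation}\label{eq:main}
\bar u(x_0,0)-u(x_0,0)=\sum_{n=0}^{N-1}\Delta t_n^2\rho_n+R,\qquad |R|\le Ch\,\omega(h).
\end{equation}
The sum equals $(\bar u-\tilde u)(x_0,0)$, so that $R=(\tilde u-u)(x_0,0)$. Moreover, let $\hat u$ be the viscosity solution of the modified equation
\[
\hat u_t+(H+\Delta t_n\rho)(x,\hat u_x)=0\quad\text{for } t_n\le t<t_{n+1},\qquad \hat u(\cdot,T)=g .
\]
Then
\begin{equation}\label{eq:mod}
\|\bar u(\cdot,0)-\hat u(\cdot,0)\|_\infty\le Ch\,\omega(h).
\end{equation}
The constant $C$ depends only on $d$, $T$, $\omega$, $\operatorname{Lip}g$, and the bounds on $H$.
\end{thm}

\begin{rem}
Under Condition 1 the remainder is $\Oh(h^{(1+s)/2})$, and under Condition 2 it is $o(h)$. The exponent comes from \eqref{eq:qv}: in the mean, the dual variable moves at most $\Oh(\sqrt h)$ in a step, whereas along a classical characteristic it moves $\Oh(h)$. For concave $H$, the theorem dispenses with the assumptions on $u$ and $\lambda_n$ in \cite{KLSST}. In return, the density is averaged over the perturbations $H-\sigma\Delta t_n\rho$, and the bound $\Oh(h^2)$ requires $s=3$.
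\end{rem}

We prepare the proof with a lemma. Concavity gives $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, and $h\le C\omega(h)$. Let $\Gamma$ be a polynomial in $H$, $\nabla H$, and functions bounded in $C^2$, where different factors may have different arguments. Then
\begin{equation}\label{eq:taylor}
|\Gamma(z+w)-\Gamma(z)-A(z)\cdot w|\le C\omega(|w|^2),\qquad |A|\le C,
\end{equation}
with $A=\nabla\Gamma$ if $s>2$, and $A=0$ in all other cases. The constants are uniform under mollification of $H$.

\begin{lem}\label{lem:avg}
Let $M$ be a martingale with $\sum_nm_n\le C$. Suppose that on each step
\[
Z(t)=Z_n+J\bigl(M(t)-M(t_n)\bigr)+a(t),
\]
where $Z_n$ is known at time $t_n$, $J$ is a fixed matrix, and $\E|a(t)|^2\le Ch^2$. If $\Gamma$ satisfies \eqref{eq:taylor}, then the numbers
\[
e_n:=\sup_{t,t'\in(t_n,t_{n+1})}\bigl|\E\,\Gamma(Z(t),Z(t'))-\E\,\Gamma(Z_n,Z_n)\bigr|
\]
satisfy $\sum_n\Delta t_n^2e_n\le Ch\,\omega(h)$.
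\end{lem}

\begin{proof}
Apply \eqref{eq:taylor} at $(Z_n,Z_n)$. In the linear term the martingale increments have conditional mean zero, and $a$ contributes $\Oh(h)$. Jensen's inequality for the remaining term gives $e_n\le Ch+C\omega(m_n+h^2)$. A second use of Jensen's inequality gives
\[
\sum_n\Delta t_n\,\omega(m_n+h^2)\le T\omega\Bigl(\frac hT\sum_nm_n+h^2\Bigr)\le C\omega(h).
\]
The claim follows since $\Delta t_n^2\le h\Delta t_n$.
\end{proof}

\emph{Proof of Theorem \ref{thm:main}.}
For the family in Definition \ref{def:density}, we have $Q=1$ and $G_\sigma=-\Delta t_n\rho^\nu$. As $\nu\to0$, the function $U_0$ tends to $\bar u(\cdot,0)$ for $\sigma=0$, and to $\tilde u(\cdot,0)$ for $\sigma=1$. For Lipschitz $\rho$ this is the vanishing viscosity estimate, applied on each step. The general case follows by uniform approximation of $\rho$ and \eqref{eq:stab}. Integrating \eqref{eq:sens} in $\sigma$, we obtain
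\[
(\bar u-\tilde u)(x_0,0)=\sum_n\Delta t_n^2\rho_n .
\]
It remains to bound $\tilde u-u$ and $\bar u-\hat u$.

Let $\rho^*$ be the mollification of $\rho$ at scale $\sqrt h$, with an even, compactly supported kernel. By \eqref{eq:taylor}, we have $|\nabla\rho^*|\le C(1+\omega(h)/\sqrt h)$ and
\begin{equation}\label{eq:rhostar}
|\rho^*-\rho|+h|\nabla\rho^*|\le C\omega(h).
\end{equation}
By \eqref{eq:stab}, replacing $\rho$ with $\rho^*$ changes $\tilde u$ and $\hat u$ by at most $Ch\,\omega(h)$. We make this replacement.

Fix $\theta\in\{0,1\}$, and define on step $n$
\begin{equation}\label{eq:homotopy}
G:=\bigl(H^\nu+(\sigma-\theta)\Delta t_n\rho^*\bigr)\bigl(y+\sigma\Pi(x-y),\lambda\bigr).
\end{equation}
By \eqref{eq:rhostar}, $|G_\lambda|\le V$ for a constant $V$ independent of the mesh, of $\nu$, and of the map $\Pi$. We choose $\Pi:\rset^d\to\rset^d$ smooth and compactly supported, with $\Pi(\xi)=\xi$ for $|\xi|\le VT+1$. The terminal cost is $g^\nu$, and we take $\nu\le h^2$. Theorem \ref{thm:adjoint} then applies with $Q=1$ and $I\le C$.

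For $\sigma=0$ the state in \eqref{eq:homotopy} is frozen. For $\sigma=1$ it equals $x$ throughout the domain of dependence of the point $(y,t_n)$. Hence, in the limit $\nu\to0$, the family joins $\tilde u$ to $u$ if $\theta=1$, and $\bar u$ to $\hat u$ if $\theta=0$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
|\partial_\sigma U_0(x_0)|\le Ch\,\omega(h)+o(1),
\end{equation}
where $o(1)$ tends to zero with $\nu$, uniformly in $\sigma$, for the fixed mesh.

On step $n$, put
\[
Z(t):=\bigl(X_n+\sigma\Pi(X(t)-X_n),\,P(t)\bigr),\qquad
\Gamma(z,z'):=H^\nu_x(z)\cdot H^\nu_\lambda(z').
\]
By \eqref{eq:path}, \eqref{eq:dP}, and \eqref{eq:qv}, the assumptions of Lemma \ref{lem:avg} hold with $Z_n=(X_n,P(t_n+))$. Along the path,
\[
G_\sigma=\Pi(X(t)-X_n)\cdot\bigl(H_x^\nu+(\sigma-\theta)\Delta t_n\rho_x^*\bigr)(Z(t))+\Delta t_n\rho^*(Z(t)).
\]
The vector $\int_{t_n}^tG_\lambda\,\ud t'$ lies in the ball where $\Pi$ is the identity. Since $\Pi$ is Lipschitz, \eqref{eq:rhostar} gives
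\[
\Pi(X(t)-X_n)=\int_{t_n}^tH_\lambda^\nu(Z(t'))\,\ud t'
+\Oh\bigl(\Delta t_n\omega(h)+\sqrt\nu\,|B(t)-B(t_n)|\bigr).
\]
Also, $\rho^*(z)=-\frac12\Gamma(z,z)+\Oh(\omega(h))+o(1)$. Consequently,
\begin{align*}
\E\int_{t_n}^{t_{n+1}}G_\sigma\,\ud t
={}&\int_{t_n}^{t_{n+1}}\!\!\int_{t_n}^t\E\,\Gamma(Z(t),Z(t'))\,\ud t'\,\ud t\\
&-\frac{\Delta t_n}2\int_{t_n}^{t_{n+1}}\E\,\Gamma(Z(t),Z(t))\,\ud t
+\Oh\bigl(\Delta t_n^2\omega(h)\bigr)+o(1).
\end{align*}
Both integral terms have total weight $\Delta t_n^2/2$. The constant $\E\,\Gamma(Z_n,Z_n)$ thus cancels, and their difference is at most $\Delta t_n^2e_n$ in modulus. Summing over $n$, and using \eqref{eq:sens} and Lemma \ref{lem:avg}, we obtain \eqref{eq:goal}. \hfill$\square$

\medskip
The adaptive algorithm of \cite{KLSST,MSTZ} refines the mesh until
\begin{equation}\label{eq:stop}
\max\bigl(|\rho_n|,K_0\sqrt h\bigr)\,\Delta t_n^2\le\frac{\mathrm{TOL}}N\qquad\text{for all } n,
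\end{equation}
where $K_0>0$ is fixed. For games, this stopping criterion is asymptotically reliable when $s>2$.

\begin{cor}[Accuracy]
Under Condition 1 of Theorem \ref{thm:main}, every mesh that satisfies \eqref{eq:stop} gives
\[
|\bar u(x_0,0)-u(x_0,0)|\le\mathrm{TOL}+C\,(\mathrm{TOL}/K_0)^{(1+s)/3}.
\]
\end{cor}

\begin{proof}
The sum in \eqref{eq:main} is at most $\mathrm{TOL}$ in modulus. For the longest step, \eqref{eq:stop} and $Nh\ge T$ give $h^{3/2}\le\mathrm{TOL}/(K_0T)$. Insert this in the bound for $R$.
\end{proof}

If the Hamiltonian is the sum of a function of $\lambda$ and a function of $x$, Definition \ref{def:scheme} is an operator splitting. The same method of proof applies to splitting of the more general equation
\begin{equation}\label{eq:source}
u_t+H(x,u,u_x)+F(x,u,u_x)=0,\qquad u(\cdot,T)=g .
\end{equation}
Let $S_H(t)$ and $S_F(t)$ be the backward solution operators of the two parts over a time $t$. Strang splitting is defined by $u^S_N=g$ and
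\[
u_n^S:=S_F(\Delta t_n/2)\,S_H(\Delta t_n)\,S_F(\Delta t_n/2)\,u^S_{n+1}.
\]

\begin{thm}[Splitting]\label{thm:split}
Let $g$ be bounded and Lipschitz. Let $H(x,r,\lambda)$ satisfy Condition 1 or 2 of Theorem \ref{thm:main} on $\rset^{2d+1}$, and let $F$ be bounded in $C^3(\rset^{2d+1})$. Then, on every mesh, the solution of \eqref{eq:source} satisfies
\[
\|u_0^S-u(\cdot,0)\|_\infty\le Ch\bigl(\omega(h)+\|F_{\lambda\lambda}\|_\infty\bigr).
\]
In particular, the error is $\Oh(h^2)$ if $s=3$ and $F=F(x,u)$ is a source term.
\end{thm}

\begin{proof}
Fix $\delta\in(0,1)$. Let $\mu(t)=1/\delta$ on the first and the last subinterval of length $\delta\Delta t_n/2$ of each step, and $\mu=0$ elsewhere. Put $\vartheta(t):=\int_0^t(\mu-1)\,\ud t'$. On step $n$, the function $\vartheta$ vanishes at both ends, has mean zero, and satisfies $|\vartheta|\le\Delta t_n$.

We apply Theorem \ref{thm:adjoint} with $\nu\le h^2$ to
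\[
G:=H+(1+\sigma\vartheta')F,
\]
where $H$, $F$, and $g$ are mollified at scale $\nu$. We may take $b=C(1+\mu)$. Its integral over step $n$ is $2C\Delta t_n$, independently of $\delta$. Since $G$ does not depend on $y$, the process $Z:=(X,Y,P,Q)$ is continuous. By \eqref{eq:sens},
\[
\partial_\sigma U_0(x_0)=\E\int_0^T\vartheta'QF\,\ud t=-\E\int_0^T\vartheta\,\ud(QF).
\]
By \eqref{eq:path} and \eqref{eq:dP}, the first-order drift terms in It\^o's formula for $QF$ add up to $Q\{F,G\}\,\ud t$, where
\[
\{F,G\}:=G_rF+F_x\cdot G_\lambda+F_r(\lambda\cdot G_\lambda-G)-F_\lambda\cdot(G_x+G_r\lambda).
\]
Since $\{F,F\}=0$, we have $\{F,G\}=\{F,H\}$. By \eqref{eq:qv}, the second-order term containing $F_{\lambda\lambda}$ has expected total variation at most $C\|F_{\lambda\lambda}\|_\infty$. The other second-order terms are $\Oh(\sqrt\nu)$, by \eqref{eq:qv} and the Cauchy--Schwarz inequality. Thus
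\[
\partial_\sigma U_0(x_0)=-\int_0^T\vartheta(t)\,\E\,\Gamma(Z(t))\,\ud t
+\Oh\bigl(h\|F_{\lambda\lambda}\|_\infty+\sqrt\nu\bigr),\qquad \Gamma:=Q\{F,H\}.
\]
As $P$ and $Q$ are bounded, Lemma \ref{lem:avg} applies to $\Gamma$ and $Z$. Since $\vartheta$ has mean zero on each step, the integral is bounded by $\sum_n\Delta t_n^2e_n\le Ch\,\omega(h)$.

Integrating in $\sigma$ and letting $\nu\to0$, we obtain the asserted bound for the solution with Hamiltonian $H+\mu F$. Strang splitting is the solution with Hamiltonian $\tilde\mu H+\mu F$, where $\tilde\mu=1/(1-\delta)$ on $\{\mu=0\}$ and $\tilde\mu=0$ elsewhere. We have $\int_0^T|1-\tilde\mu|\,\ud t=2\delta T$, so the two solutions differ by $\Oh(\delta)$. Let $\delta\to0$.
\end{proof}

The exponent $(1+s)/2$ is optimal. The next theorem is proved in Appendix B, and the remainder in the case $s=3$ is computed in Example \ref{ex:branch}.

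\begin{thm}[Sharpness]\label{thm:sharp}
Let $1<s<3$, $d=2$, and $T=1/4$. There exist a smooth function $H^0(x,\lambda)$ that is bounded in $C^s$, a function $F(x)$ that is bounded with all its derivatives, a bounded Lipschitz function $g$, and $c_0>0$ with the following property. On all sufficiently fine uniform meshes, the remainder in \eqref{eq:main} for $H=H^0+F$ satisfies
\[
\sup_{x_0}|R|\ge c_0h^{(1+s)/2}.
\]
The maximum error of Strang splitting of $H^0$ and $F$ has the same lower bound.
\end{thm}

In particular, with the $C^2$ bound on the Hamiltonian that is used in \cite{KLSST}, the worst-case remainder for games is of order $h^{3/2}$.

\begin{rem}\label{rem:explicit}
In general, \eqref{eq:frozen} has no closed-form solution. Exact steps are nevertheless forced by scaling. Let $H$ be independent of $x$, and consider a method that commutes with dilations of $(x,t,u)$. If a unit step has error $e>0$ for the data $g$, then a step of length $h$ has error $eh$ for the data $hg(\cdot/h)$, which have the same Lipschitz constant.

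Theorem \ref{thm:main} does give bounds in terms of explicit formulas. Let $s=3$ and $H_n:=H-\Delta t_n\rho$, and choose $c>0$ so that all the functions $H_n-c|\lambda|^2/2$ are uniformly concave in $\lambda$. Put $\ell_n(y,\alpha):=\sup_\lambda\{H_n(y,\lambda)-c|\lambda|^2/2-\alpha\cdot\lambda\}$, $U^+_N:=g$, and
\[
U_n^+(y):=\inf_\alpha\sup_\beta\Bigl\{\Delta t_n\Bigl(\ell_n(y,\alpha)-\frac{|\beta|^2}{2c}\Bigr)+U^+_{n+1}\bigl(y+\Delta t_n(\alpha+\beta)\bigr)\Bigr\},
\]
with $\alpha,\beta\in\rset^d$. Define $U_n^-$ with $\inf$ and $\sup$ interchanged. Fixing $\alpha$ replaces $H_n$ with a convex majorant, and fixing $\beta$ replaces it with a concave minorant. Comparison and the Hopf--Lax formula give $U_n^-\le\tilde u(\cdot,t_n)\le U_n^+$. Hence
\[
U_0^--Ch^2\le u(\cdot,0)\le U_0^++Ch^2 .
\]
The width $U_0^+-U_0^-$ is known a posteriori; we do not claim that it is of second order.
\end{rem}

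\section{Examples}
We consider two examples, both on uniform meshes. In the first, the error is known in closed form and branching is essential. In the second, the Hamiltonian is not differentiable.

\begin{ex}[A change of mover]\label{ex:branch}
Let $d=2$,
\[
H(x,\lambda)=\lambda_2+\frac{x_2\lambda_1^2}2,\qquad g(x)=|x_1|,
\]
and start at the point $(0,a)$, where $-T<a<0$. Here the subscripts denote components.
\end{ex}

The variable $x_2=a+t$ is a clock. The minimizer steers $x_1$ while $x_2<0$, and the maximizer steers it afterwards. To meet the assumptions of Theorem \ref{thm:main} with $s=3$, replace $x_2$ in $H$ with a compactly supported smooth function that agrees with it near $[-T,T]$, cut off large $\lambda$, and truncate $g$ far away. This does not change the values below.

Going backward in time, the maximizer's phase adds half the time integral of $x_2$ to $|x_1|$. The minimizer's phase preserves the minimum, which is attained at $x_1=0$. Since $\rho=-\lambda_1^2/4$, the three values at the starting point are
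\[
u=\frac12\int_0^T(a+t)_+\,\ud t,\qquad
\bar u=\frac h2\sum_{n=0}^{N-1}(a+t_n)_+,\qquad
\tilde u=\frac h2\sum_{n=0}^{N-1}\Bigl(a+t_n+\frac h2\Bigr)_+ .
\]
With $\phi$ the fractional part of $a/h$, this gives
\[
\bar u-u=-\frac{a+T}4\,h+\frac{\phi(1-\phi)}4\,h^2,\qquad
R=-\frac{\min(\phi,1-\phi)^2}4\,h^2 .
\]
Thus $\sup_a|R|=h^2/16$, and the order in Theorem \ref{thm:main} is optimal for $s=3$. The coefficients of $h^2$ have no limit as $N\to\infty$, so the error has no expansion to a further power of $h$.

For $a<-T/2$, every solution of \eqref{eq:SE}, with the terminal dual taken in the subdifferential of $g$, has $\lambda_1\equiv0$. Along it the density vanishes, and \eqref{eq:old} misses the leading term. That term is instead $h\int_0^T\rho\,\ud t$ along a path on which $\lambda_1=0$ until the time $-a$, when it branches to $\pm1$.

\begin{ex}[A piecewise linear Hamiltonian]\label{ex:lip}
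Let $d=1$ and $T=1/4$, and consider \eqref{eq:source} with
\[
H(\lambda)=\min(|\lambda|,\lambda+2),\qquad F(x)=x .
\]
\end{ex}

Although $H$ is not differentiable, the density can be integrated along a path: formally, $\sum_nh^2\rho_n=-\frac h2\E(X_N-X_0)$. The corresponding correction of the Symplectic Euler scheme for $H+F$ adds $hx/2$ to $g$ and subtracts $hx/2$ from the result. This is precisely Strang splitting.

The correction does not remove the first-order error. Step 5 of Appendix B gives, for every $N$, a terminal cost with Lipschitz constant at most $3$ such that
\begin{equation}\label{eq:lipgap}
u(0,0)-u_0^S(0)\ge\frac{3h}{256}.
\end{equation}
If $H$ is replaced with a regularization at uniform distance $\delta$, the gap is still at least $3h/256-\delta/2$, by \eqref{eq:stab}. For this game, the splitting error therefore admits no bound $o(h)$ that is uniform in the regularization and in such terminal costs. The example uses nonconcavity, and says nothing about the non-smooth control problems considered in \cite{KLSST}.

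\section{Conclusions}
The Symplectic Euler error density describes the error of the frozen-state discretization of a differential game, once it is averaged over branching paths. For Hamiltonians bounded in $C^s$, $1<s\le3$, and bounded Lipschitz terminal costs, the remainder has the optimal order $(1+s)/2$. With $s=3$ this gives second-order semi-discrete approximations of nonconvex Hamilton--Jacobi equations, however the kinks of the solution are arranged. The terminal cost in our lower bound oscillates on the scale of the mesh. We do not know whether the exponent improves for $s<3$ when the terminal cost is smooth.

\appendix
\section{Proof of Theorem \ref{thm:adjoint}}
\emph{Step 1.} We prove \eqref{eq:lip}. By standard theory for semilinear heat equations, \eqref{eq:visc} has a unique bounded solution. It is smooth in $(x,y,\sigma)$ with bounded derivatives, and piecewise smooth in $t$. Let $\mathcal L:=\partial_t+G_\lambda\cdot\nabla_x+\nu\Delta_x$. Differentiation of \eqref{eq:visc} gives
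\begin{equation}\label{eq:lin}
(\mathcal L+G_r)v_x=-G_x,\qquad(\mathcal L+G_r)v_y=-G_y,\qquad(\mathcal L+G_r)v_\sigma=-G_\sigma .
\end{equation}
At $t_{n+1}$ we have $v_x=\nabla U_{n+1}$ and $v_y=0$. Put $q(t):=1+\sup|v_x|+\sup|v_y|$, with suprema over $x$ and $y$. The maximum principle gives
\[
q(t)\le1+\|\nabla U_{n+1}\|_\infty+3\int_t^{t_{n+1}}b\,q\,\ud t',\qquad
|v_y|\le\int_t^{t_{n+1}}b\,q\,\ud t' .
\]
Since $\nabla U_n(y)=(v_x+v_y)(y,t_n;y)$, Gronwall's inequality and backward induction yield $q\le L$. This proves \eqref{eq:lip}, and also that $|v_y|\le L\int_{t_n}^{t_{n+1}}b\,\ud t$ on step $n$.

\emph{Step 2.} It\^o's formula, together with \eqref{eq:visc} and \eqref{eq:lin}, gives \eqref{eq:dP} with $\ud M=\sqrt{2\nu}\,v_{xx}\,\ud B$ and $M(0)=0$. The drift of $P$ has total variation at most $2LI$. At an interior node, $P(t_n-)=\nabla U_n(X_n)$, so that
\begin{equation}\label{eq:jump}
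P(t_n-)-P(t_n+)=v_y(X_n,t_n;X_n).
\end{equation}
By Step 1, the sizes of these jumps add up to at most $LI$. As $|P|\le L$, we get $|M(T)|\le(2+3I)L$. Martingale increments are orthogonal, so $\sum_nm_n=\E|M(T)|^2$. This proves \eqref{eq:qv}.

\emph{Step 3.} The process $Q(t)\,v_\sigma(X(t),t;X_n)$ is continuous at the nodes, where both one-sided limits equal $Q(t_n)\,\partial_\sigma U_n(X_n)$. It vanishes at $T$, and by \eqref{eq:lin} its drift is $-QG_\sigma$. Taking expectations gives \eqref{eq:sens}.

If $G$ does not depend on $x$ or $r$, then $P$ is a martingale on step $n$, with final value $\lambda_{n+1}$. By \eqref{eq:lin}, $v_y(X_n,t_n;X_n)=\E_{t_n}\int_{t_n}^{t_{n+1}}G_y\,\ud t$. Since $\lambda_n=P(t_n+)+v_y(X_n,t_n;X_n)$, we obtain \eqref{eq:branch}. \hfill$\square$

\section{Proof of Theorem \ref{thm:sharp}}
We construct one problem for each $N$ and join the problems at the end. In the continuous problem, the maximizer gains by oscillating in $x_2$ with period $h$. The terminal cost leaves room for this between the nodes. The discrete problem offers no comparable gain.

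\emph{Step 1.} We define the Hamiltonian. Let $T=1/4$, $h=T/N$, and $m:=\min(s,2)$. Let $\varepsilon$ be the largest number with $\varepsilon\le\sqrt h/40$ and $\cos(1/\varepsilon)=0$. Then $\varepsilon\ge\sqrt h/80$. Put $\eta:=\varepsilon^{s-1}$, and take $N$ so large that $\eta\le1/4$.

Fix a smooth $\zeta:\rset\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Writing $\lambda=(p,z)$, define
\begin{align*}
k(z)&:=2\zeta(z)\,z^2(z^2+\varepsilon^2)^{(m-2)/2}+(1-\zeta(z))(z+2),\\
K(p,z)&:=k(z)+\eta z\,\zeta\Bigl(\frac z{2\varepsilon}\Bigr)\cos\frac p\varepsilon .
\end{align*}
Then $\nabla K$ is bounded in $C^{s-1}$, uniformly in $N$. Indeed, $k$ does not depend on $\varepsilon$ if $s\ge2$, and $|k''|\le C|z|^{s-2}$ on $[-1,1]$ if $s<2$. The last term of $K$ is $\varepsilon^s$ times a fixed smooth function of $\lambda/\varepsilon$ with bounded derivatives. We also have $|\nabla^2K|\le C\varepsilon^{m-2}$, and
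\begin{equation}\label{eq:K1}
K(p,0)=0,\qquad K(p,z)=z+2\quad\text{for }z\le-1 .
\end{equation}
If $\cos(p/\varepsilon)=c\in\{-1,0,1\}$, then
\begin{equation}\label{eq:K2}
K(p,z)\ge c\eta z\qquad\text{for }z\ge-\frac2{1-c\eta}.
\end{equation}
For $z\le-1$ this follows from \eqref{eq:K1}. For $|z|\le\varepsilon$ it follows from $k\ge0$. For all other $z$ we have $k(z)\ge\min(|z|^m,|z|)\ge\eta|z|$, which suffices.

Consider the Hamiltonian $K(\lambda)+x_2$, and let $\tau:=T-t$. Write $u=W+\tau x_2$. Then
\begin{equation}\label{eq:W}
W_\tau=K(W_{x_1},W_{x_2}+\tau),\qquad W(\cdot,0)=g .
\end{equation}
Let $\tau_j:=(j+\frac12)h$. At the nodes, Strang splitting of $K$ and $x_2$ equals $\bar W+\tau x_2$, where
\begin{equation}\label{eq:Wbar}
\bar W_\tau=K(\bar W_{x_1},\bar W_{x_2}+\tau_j)\quad\text{for }jh<\tau<(j+1)h,\qquad\bar W(\cdot,0)=g .
\end{equation}
As $K$ is Lipschitz, the comparison principle holds for Lipschitz sub- and supersolutions of these equations, bounded or not.

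\emph{Step 2.} We construct the terminal cost and a family of subsolutions. Let $c(\tau)=-1$ on the first half of each interval $(jh,(j+1)h)$, and $c(\tau)=1$ on the second half. Put
\[
\xi(\tau):=-\eta\int_0^\tau c(r)\,\ud r=\eta\operatorname{dist}(\tau,h\mathbb Z),\qquad
y(\tau):=\eta\int_0^\tau c(r)\,r\,\ud r .
\]
Integration by parts gives $y(\tau)=\int_0^\tau\xi\,\ud r-\tau\xi(\tau)$. Hence $|y|\le\eta h/8$, $y(jh)=j\eta h^2/4$, and $y(T)=\eta h/16$.

The map $r\mapsto r+\xi(r)$ is an increasing bijection of $[0,T]$. Define $\gamma$ on $[0,T]$ by
\[
\gamma(r+\xi(r)):=y(r)-2r-r^2/2,
\]
and extend it continuously to $\rset$ with slope $-2$. Then
\begin{equation}\label{eq:slope}
\gamma'(r+\xi(r))=-r-\frac2{1-c(r)\eta},\qquad -3\le\gamma'\le-\frac85 .
\end{equation}
Set
\[
\psi(x_2,\tau):=\gamma(x_2+\tau)+2\tau+\tau^2/2,\qquad w(x_2,\tau):=\min\bigl(y(\tau),\psi(x_2,\tau)\bigr).
\]
Since $\psi(\xi(\tau),\tau)=y(\tau)$, we have $w=y$ for $x_2\le\xi(\tau)$, and $w=\psi$ for $x_2\ge\xi(\tau)$. The terminal cost is
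\[
g(x):=|x_1|+w(x_2,0).
\]

Consider an open half step, and a number $p$ such that $\cos(p/\varepsilon)$ equals the value $c$ of $c(\tau)$ there. We claim that $px_1+w$ is a viscosity subsolution of \eqref{eq:W} on this half step. Let a smooth function $\varphi$ touch $w$ from above, and put $z:=\varphi_{x_2}+\tau$ at the point of contact. We must show that $\varphi_\tau\le K(p,z)$.
\begin{itemize}
\item If $x_2<\xi(\tau)$, then $z=\tau$ and $\varphi_\tau=c\eta z$, and \eqref{eq:K2} applies.
\item If $x_2>\xi(\tau)$, then $z\le-1$ by \eqref{eq:slope}. Differentiation along a line $x_2+\tau=\mathrm{const}$ gives $\varphi_\tau=z+2$, and \eqref{eq:K1} applies.
\item If $x_2=\xi(\tau)$, differentiation along this curve gives $\varphi_\tau=c\eta z$. Moreover, $\varphi_{x_2}$ is at least the right derivative of $w$. By \eqref{eq:slope} this means $z\ge-2/(1-c\eta)$, and \eqref{eq:K2} applies.
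\end{itemize}

Let $\gamma^0$ and $w^0$ be given by the same construction with $c\equiv0$. As $\cos(1/\varepsilon)=0$, the same argument shows that $\pm x_1+w^0$ are subsolutions for $0<\tau<T$. From $0\le\xi\le\eta h/2$ and $|(\gamma^0)'|\le9/4$, we get $|\gamma-\gamma^0|\le\eta h/8+9\eta h/8$. Therefore
\begin{equation}\label{eq:close}
|w-w^0|\le2\eta h .
\end{equation}

\emph{Step 3.} We bound $W$ from below. We claim that, for $i=0,\dots,2N$, all $|p|\le1$, and all $x$,
\begin{equation}\label{eq:lower}
W(x,ih/2)\ge px_1+w(x_2,ih/2)-4\eta h\,(p^2+i\pi^2\varepsilon^2).
\end{equation}
This is clear for $i=0$. For $p=\pm1$ it holds for every $i$, because comparison and \eqref{eq:close} give
\[
W\ge\pm x_1+w^0-2\eta h\ge\pm x_1+w-4\eta h .
\]

Assume \eqref{eq:lower} for some $i$, and let $c$ be the sign on the next half step. If $\cos(p/\varepsilon)=c$, then Step 2 and comparison carry the inequality to the time $(i+1)h/2$, with the last term unchanged. These numbers $p$, together with $\pm1$, divide $[-1,1]$ into intervals $[p',p'']$ of length at most $2\pi\varepsilon$. For $p\in[p',p'']$, take the convex combination of the inequalities for $p'$ and $p''$ that has mean slope $p$. The mean of the squares exceeds $p^2$ by $(p-p')(p''-p)\le\pi^2\varepsilon^2$. This proves \eqref{eq:lower} for $i+1$.

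With $i=2N$, $p=0$, and $x=0$, we obtain
\begin{equation}\label{eq:Wlow}
W(0,T)\ge\frac{\eta h}{16}-2\pi^2\eta\varepsilon^2\ge\frac{3\eta h}{64}.
\end{equation}

\emph{Step 4.} We bound $\bar W$ from above. Let $\bar\tau$ be the step function with the values $\tau_j$. By \eqref{eq:K1} and \eqref{eq:slope}, the function
\[
|x_1|+\gamma(x_2+\tau)+2\tau+\int_0^\tau\bar\tau\,\ud r
\]
solves the equation in \eqref{eq:Wbar}. It lies above $g$ at $\tau=0$, and it equals $|x_1|+\psi$ at the nodes. Since $\psi(0,jh)=y(jh)\le y(T)$, it follows that
\begin{equation}\label{eq:obst}
\bar W(x,jh)\le|x_1|+y(T)-\tfrac85x_2\qquad\text{for }x_2\ge0,\quad j=0,\dots,N .
\end{equation}

We claim that, for $j=0,\dots,N$ and all $x$,
\begin{equation}\label{eq:upper}
\bar W(x,jh)\le|x_1|+jh\,y(T)-\tau_jx_2 .
\end{equation}
For $j=0$ this follows from $\gamma(0)=0$ and \eqref{eq:slope}. Assume it for some $j<N$. Since $K(p,0)=0$, the right-hand side of \eqref{eq:upper} is a stationary solution on the next step. It is therefore also an upper bound for $\bar W(x,(j+1)h)$. For $x_2\le0$, this implies \eqref{eq:upper} for $j+1$. For $x_2\ge0$, combine this bound and \eqref{eq:obst} at the time $(j+1)h$, with the weights $1-h$ and $h$, and use $8/5\ge1+\tau_j$. This again gives \eqref{eq:upper} for $j+1$.

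In particular, $\bar W(0,T)\le Ty(T)=\eta h/64$. Together with \eqref{eq:Wlow}, this yields
\begin{equation}\label{eq:gap}
u(0,0)-u_0^S(0)\ge\frac{\eta h}{32}\ge\frac{h^{(1+s)/2}}{32\cdot80^{s-1}} .
\end{equation}

The density is $\rho=-K_z/2$. The corrected scheme is thus given by \eqref{eq:Wbar}, with $K(p,z+\tau_j)$ replaced by $(K+\frac h2K_z)(p,z+jh)$. By Taylor's formula and \eqref{eq:stab}, we have $|\tilde u(\cdot,0)-u_0^S|\le Ch^m$. Since $m>(1+s)/2$ for $1<s<3$, the difference $u(0,0)-\tilde u(0,0)$ is at least half the right-hand side of \eqref{eq:gap} for large $N$.

\emph{Step 5.} We prove \eqref{eq:lipgap}. Omit the variable $x_1$, and take $K(z)=\min(|z|,z+2)$ and $\eta=1/4$. Then \eqref{eq:K1} holds, and \eqref{eq:K2} holds for both $c=1$ and $c=-1$. By Step 2, $w$ is a subsolution on every half step, so $W(0,T)\ge y(T)=h/64$. The upper bound in Step 4 is unchanged, and gives $\bar W(0,T)\le h/256$.

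\emph{Step 6.} We join the problems of Steps 1--4. Denote their data by $K_N$ and $g_N$. For $R_0\ge20$, put $\chi(x):=\zeta(|x|/R_0)$ and $a_N:=(3R_0N,0)$. Summing over all sufficiently large $N$, define
\begin{gather*}
H^0(x,\lambda):=\sum_N\chi(x-a_N)\chi(\lambda)K_N(\lambda),\qquad F(x):=\sum_N\chi(x-a_N)\,x_2,\\
g(x):=\sum_N\chi(x-a_N)\,g_N(x-a_N).
\end{gather*}
The terms have disjoint supports and uniform bounds, so these functions have the regularity stated in the theorem.

Consider the mesh with $N$ steps. The functions $u$, $u^S$, and $\tilde u$ of Steps 1--4, including their intermediate stages, have Lipschitz constants at most $5$ in $x$. They are therefore not affected by the factor $\chi(\lambda)$. The speed $\sup|H^0_\lambda|$ is bounded independently of $R_0$ and $N$. On the $N$th support, the correction adds at most $Ch\varepsilon^{m-2}\le1$ to this speed, when $N$ is large. Choose $R_0$ so large that the domains of dependence of $(a_N,0)$, for the equation and for both schemes, lie in the ball $|x-a_N|<R_0/2$. The three values at $(a_N,0)$ then agree with those computed above at the origin, and Step 4 gives both lower bounds. \hfill$\square$

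\begin{thebibliography}{99}
\bibitem{BCD} M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser, Boston, 1997.
\bibitem{BW} O.~Bokanowski and X.~Warin, \emph{Representation results and error estimates for differential games with applications using neural networks}, arXiv:2402.02792, 2024.
\bibitem{CL} M.~G. Crandall and P.-L. Lions, \emph{Viscosity solutions of Hamilton--Jacobi equations}, Trans. Amer. Math. Soc., 277 (1983), pp.~1--42.
\bibitem{Evans} L.~C. Evans, \emph{Adjoint and compensated compactness methods for Hamilton--Jacobi PDE}, Arch. Ration. Mech. Anal., 197 (2010), pp.~1053--1088.
\bibitem{ES} L.~C. Evans and P.~E. Souganidis, \emph{Differential games and representation formulas for solutions of Hamilton--Jacobi--Isaacs equations}, Indiana Univ. Math. J., 33 (1984), pp.~773--797.
\bibitem{FF} M.~Falcone and R.~Ferretti, \emph{Discrete time high-order schemes for viscosity solutions of Hamilton--Jacobi--Bellman equations}, Numer. Math., 67 (1994), pp.~315--344.
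\bibitem{HLW} E.~Hairer, C.~Lubich, and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, Berlin, 2006.
\bibitem{JKR} E.~R. Jakobsen, K.~H. Karlsen, and N.~H. Risebro, \emph{On the convergence rate of operator splitting for Hamilton--Jacobi equations with source terms}, SIAM J. Numer. Anal., 39 (2001), pp.~499--518.
\bibitem{KLSST} J.~Karlsson, S.~Larsson, M.~Sandberg, A.~Szepessy, and R.~Tempone, \emph{An a posteriori error estimate for Symplectic Euler approximation of optimal control problems}, arXiv:1407.8330, 2014.
\bibitem{Ksous} S.~Ksous, S.~Lalvay Segovia, M.~Sandberg, E.~von Schwerin, A.~Szepessy, and R.~Tempone, \emph{Pontryagin-based solver with smoothed Hamiltonian, adaptive $\Delta t$, and PA-bundle refinement}, arXiv:2606.25731, 2026.
\bibitem{LSS} P.-L. Lions, B.~Seeger, and P.~E. Souganidis, \emph{Interpolation results for pathwise Hamilton--Jacobi equations}, arXiv:2007.02440, 2020.
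\bibitem{LS} P.-L. Lions and P.~E. Souganidis, \emph{Fully nonlinear stochastic partial differential equations: non-smooth equations and applications}, C. R. Acad. Sci. Paris S\'er. I Math., 327 (1998), pp.~735--741.
\bibitem{MZ} J.-F. Mertens and S.~Zamir, \emph{The maximal variation of a bounded martingale}, Israel J. Math., 27 (1977), pp.~252--276.
\bibitem{MSTZ} K.-S. Moon, A.~Szepessy, R.~Tempone, and G.~E. Zouraris, \emph{Convergence rates for adaptive approximation of ordinary differential equations}, Numer. Math., 96 (2003), pp.~99--129.
\bibitem{SS} M.~Sandberg and A.~Szepessy, \emph{Convergence rates of symplectic Pontryagin approximations in optimal control theory}, M2AN Math. Model. Numer. Anal., 40 (2006), pp.~149--173.
\bibitem{Sou1} P.~E. Souganidis, \emph{Existence of viscosity solutions of Hamilton--Jacobi equations}, J. Differential Equations, 56 (1985), pp.~345--390.
\bibitem{Sou2} P.~E. Souganidis, \emph{Max-min representations and product formulas for the viscosity solutions of Hamilton--Jacobi equations with applications to differential games}, Nonlinear Anal., 9 (1985), pp.~217--257.
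\end{thebibliography}

\end{document}
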